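# Central Privacy Buys Only a Finite Population Correction for Language Model Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally differentially private watermarks let an auditor measure how much of a corpus came from a language model without singling out any text. Local privacy is usually the price of having no trusted curator, and it raises the mean squared error (MSE) of a frequency estimate from order $1/n^2$ to order $1/n$. A model provider, however, already sees all of its outputs. We determine how much it can gain by acting as a curator. Suppose that a fraction $\lambda$ of $n$ texts came from the provider, and that these make up a fraction $\gamma$ of its outputs. For text of sufficient entropy, the optimal MSE is
$$(1+o(1))\,\frac{e^\varepsilon}{(e^\varepsilon-1)^2}\cdot\frac{1-\lambda\gamma}{n}.$$
The lower bound covers stateful watermarks and private releases of the provider's log, even under approximate or computational privacy. It is attained by the Red-Green Deck watermark, which is purely private and improves on the watermark of Han and Hashimoto by the factor $1-\lambda\gamma$. When one privacy budget must cover $m$ responses per user, the optimal error grows linearly in $m$, whereas splitting the budget gives quadratic growth.

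## 1 Introduction

Watermarks make generated text recognizable to anyone who holds a key (Kirchenbauer et al., 2023), and so they also expose the people who use it. Han and Hashimoto (2026) pointed out that many audits need only the prevalence of generated text. Their Red-Green Sequence (RGS) watermark hides one bit of randomized response in each output. It is locally differentially private (DP), and at its best setting it estimates prevalence from $n$ texts with asymptotic MSE $v_\varepsilon/n$, where
$$v_\varepsilon=\frac{e^\varepsilon}{(e^\varepsilon-1)^2}.$$

Randomized response was designed for surveys in which nobody may see the true answers. A watermark has a different trust model, because one provider performs all the randomization and knows everything it has generated. It could correlate its outputs so that their noise cancels. It could also publish a private sketch of its log, or give auditors an obfuscated counting program. For ordinary counting, a trusted curator improves the MSE by a factor of order $n$.

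We therefore ask whether the privacy of a watermark needs to be local. How accurate can an audit be if the provider may do anything that leaves each user deniability?

We show that the provider can gain a factor $1-\lambda\gamma$ and no more, where $\lambda$ is the prevalence and $\gamma$ is the share of the provider's outputs that lie in the corpus. The provider knows what it wrote, but it cannot foresee which texts will be audited. Each unit of variance in the composition of the corpus costs $v_\varepsilon$ in the estimated count.

When the corpus holds a negligible share of the provider's outputs, RGS is thus optimal among all these schemes, including its constant. When the corpus holds most of them, as it might for a course's own assistant, correlation helps. At $\lambda=0.8$ and $\gamma=0.9$, our Red-Green Deck (RGD) watermark has $28\%$ of the asymptotic MSE of RGS. The same lower bound also gives the order of the cost of repeated queries, which Han and Hashimoto left for future work.

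## 2 Related Work

The closest work is Han and Hashimoto (2026), whose keyed coloring and moment estimator we reuse. Ye (2026) bounds the prevalence of edited text under non-private watermarks. Krishna et al. (2023) detect generated text by searching the provider's log, which motivates our inclusion of private logs.

Randomized response (Warner, 1965) is optimal when each party privatizes its own bit (Kairouz et al., 2014). The gap between local and central counting is shown by Beimel et al. (2008) and Chan et al. (2012). These lower bounds do not constrain a provider that holds all the data. Negatively correlated noise has been used to improve private aggregation by Vithana et al. (2024) and Zheng et al. (2025), and RGD applies that idea to watermarks. Our construction for repeated queries combines memoization (Erlingsson et al., 2014) with the two-level likelihood ratio of PrivSet (Wang et al., 2018).

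The nearest lower bounds are reconstruction attacks (Dinur and Nissim, 2003) and bounds for two-party inner products (McGregor et al., 2010; Haitner et al., 2022). They force count errors of order $\sqrt n$ at constant $\varepsilon$, so they suggest our rate in $n$. They leave the constant undetermined, and so do not decide whether randomized response can be beaten. We obtain the exact constant at every $\varepsilon$. Our proof turns an estimator into a membership test by differentiating its mean, as in tracing attacks (Dwork et al., 2015; Cai et al., 2023). It then applies the projection method of Hájek (1968) with the provider's outputs held fixed. That conditioning was suggested by the semigroup argument of Ivanisvili et al. (2020).

## 3 Problem Setup

### 3.1 Locally private watermarks

Let $\mathcal Y$ be a finite set of texts and let $\sigma(x)=1/(1+e^{-x})$. A keyed hash $h_k$ colors each text green or red. Our upper bounds use the same idealization as Han and Hashimoto.

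**Assumption 1 (Ideal coloring).** Over the random key, distinct texts are green independently, each with probability $\pi_0$.

A watermark is locally $\varepsilon$-DP if, for every key, its output probabilities are within a factor $e^{\pm\varepsilon}$ of the base model's. With high entropy and many candidates, the parallel RGS sampler raises the green probability from $\pi_0=\sigma(-\varepsilon)$ to $\sigma(\varepsilon)$. Its moment estimator then has variance $v_\varepsilon/n$.

### 3.2 From local to central privacy: provenance schemes

A provider serves $N$ users, whose prompts are fixed. User $j$ receives $m$ responses $X_j=(X_{j1},\dots,X_{jm})$, with base model distributions $p_{j1},\dots,p_{jm}$. The main case is $m=1$. The provider also publishes a string $K$, which may be a key, a sketch or a program.

A *provenance scheme* is any joint distribution of $(K,X_1,\dots,X_N)$. As usual in central DP, an adversary who targets user $j$ knows everything else, namely the view $V_j=(K,X_{-j})$.

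Two random variables $A,A'$ are *$(\varepsilon,\delta)$-indistinguishable* if every test $F$ with values in $[0,1]$ satisfies
$$\mathbb EF(A)\le e^\varepsilon\,\mathbb EF(A')+\delta\qquad\text{and}\qquad\mathbb EF(A')\le e^\varepsilon\,\mathbb EF(A)+\delta.$$

**Definition 1 (Deniability).** A scheme is *$(\varepsilon,\delta)$-deniable* if, for each $j$, there is a random view $V_j'$ such that $(V_j,X_j)$ and $(V_j',Z)$ are $(\varepsilon,\delta)$-indistinguishable. Here $Z\sim p_{j1}\otimes\dots\otimes p_{jm}$ is independent of $V_j'$. The scheme is *strongly $\varepsilon$-deniable* if this holds with $\delta=0$ and $V_j'=V_j$.

We prove the lower bound under the weak notion and the upper bounds under the strong one. The strong notion implies local $\varepsilon$-DP for each response, and is equivalent to it when $m=1$ and the responses are independent given the key. The weak notion also includes private logs. If the provider samples from the base model and publishes $K=\mathcal M(X)$ for a mechanism $\mathcal M$ that is $(\varepsilon,\delta)$-DP under removal of a user, take $V_j'=(\mathcal M(X_{-j}),X_{-j})$ and $Z=X_j$.

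### 3.3 The audit

A corpus is a multiset of $n$ texts. It contains $s$ of the responses, at fixed but unknown indices. Its other $n-s$ texts, which we call human, are independent of the scheme's randomness. The auditor sees $K$ and the corpus, and estimates $\lambda=s/n$. We write $\gamma=s/N$.

## 4 The Red-Green Deck (RGD) Watermark

### 4.1 Algorithm

RGD assigns each response a secret *card* $C\in\{0,1\}$, its intended color. The following sampler converts a card into text using only samples from the base model.

> **Algorithm 1: Generation from a card**
>
> **Input:** base distribution $p$, card $C$, candidate budget $M$, hash $h_k$ with parameter $\pi_0$.
> 1. Sample $M$ independent candidates from $p$ and list them with the green ones first.
> 2. Draw $U$ uniformly from $(0,\pi_0]$ if $C=1$, and from $(\pi_0,1]$ if $C=0$.
> 3. Return the candidate in position $\lceil MU\rceil$.

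**Fact 1 (Card sampler).**

(a) For every key and every $p$, a card $C\sim\mathrm{Ber}(\pi_0)$ produces an output with distribution exactly $p$.

(b) If the candidates' colors are independent $\mathrm{Ber}(\pi_0)$ variables, the output is green with probability $\pi_0+(1-\tau)(C-\pi_0)$. Here $\tau$ depends only on $M$ and $\pi_0$, and $0\le\tau\le(4M\pi_0(1-\pi_0))^{-1/2}$.

Now let $m=1$, $\pi_0=\sigma(-\varepsilon)$ and $\eta=\varepsilon N^{-1/3}$. Let $G_0$ be a mode of $\mathrm{Bin}(N,\sigma(\varepsilon-\eta))$. Independently of the key, the provider draws a deck $c\in\{0,1\}^N$ with
$$\Pr[c]\propto\exp\Big((\varepsilon-\eta)|c|-\eta\,\big||c|-G_0\big|\Big),\qquad |c|=\sum_jc_j.\tag{1}$$
To do so, it samples the number of ones and shuffles. It then answers each arriving query with the next card, and publishes only $K=k$.

**Proposition 1 (RGD privacy).** RGD is strongly $\varepsilon$-deniable for every key, every $M$ and all base distributions.

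Fact 1 and Proposition 1 are proved in Appendix A.1.

### 4.2 Connection to sampling without replacement

Setting $\eta=0$ in (1) gives independent randomized response. Fixing the number of ones would give sampling without replacement, with its finite population correction, but then each card would be determined by the others. Distribution (1) spends a vanishing part of the privacy budget to hold the total within $O(N^{1/3})$ of its target. This is enough to obtain the full correction.

## 5 Estimation

### 5.1 Moment Estimator

Let $\bar H$ be the green fraction of the corpus and let $q$ be the mean of one card. Put
$$\pi_1=\pi_0+(1-\tau)(q-\pi_0),\qquad\hat\lambda=\mathrm{proj}_{[0,1]}\Big(\frac{\bar H-\pi_0}{\pi_1-\pi_0}\Big).\tag{2}$$
Consider the human texts together with all candidates drawn for the $s$ responses in the corpus. Let $\kappa$ be the probability that two of these coincide.

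**Theorem 1 (RGD error).** There is a constant $C_\varepsilon$ such that, for $N,M\ge C_\varepsilon$ and every corpus,
$$\mathbb E(\hat\lambda-\lambda)^2\le\frac{v_\varepsilon}{n}\Big(1-\lambda\gamma+C_\varepsilon\big(N^{-1/3}+M^{-1/2}\big)\Big)+\kappa.$$

The proof is in Appendix A.2. The scheme does not depend on $n$ or $s$, so one deployment serves all audits.

### 5.2 No scheme does better

For the lower bound, fix any distribution $p$. Let every response have base distribution $p$, and let the human texts be independent draws from $p$. The provider and the auditor may both know $p$. Given a scheme and an estimator, define
$$R(s)=\max\ \mathbb E(\hat\lambda-s/n)^2,$$
where the maximum is over the choice of $s$ distinct users and of one response index for each.

**Theorem 2 (Lower bound).** Fix $\varepsilon>0$, $m\ge1$, $\lambda\in(0,1)$ and $\gamma\in[0,1)$. As $n\to\infty$, let
$$s_n/n\to\lambda,\qquad s_n/N_n\to\gamma,\qquad r_n/\sqrt n\to\infty,\qquad\delta_n\to0.$$
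For every sequence of distributions $p$, of $(\varepsilon,\delta_n)$-deniable schemes with $N_n$ users, and of estimators,
$$\liminf_{n\to\infty}\ n\max_{|s-s_n|\le r_n}R(s)\ \ge\ v_\varepsilon\big(m(1-\lambda)+\lambda(1-\gamma)\big).$$
The same holds if deniability is assumed only for randomized tests that take $\mathrm{poly}(n,N_n)$ steps, where drawing a text from $p$, copying a text or calling the estimator counts as one step.

Some window around $s_n$ is necessary, since a constant estimator has no error at one value of $s$. No unbiasedness is assumed.

The proof, in Appendix A.3, studies the expected change in the estimated count when one text is added to a random corpus. Accuracy forces this change to average $1$ for a response and $0$ for a fresh sample. An adversary can compute the change, so deniability forces it to have variance at least $v_\varepsilon$ in both cases. This variance accumulates over the randomness that the provider cannot foresee. For $m=1$, the human texts contribute $(1-\lambda)n$ units, and the selection of responses contributes $N\gamma(1-\gamma)=\lambda(1-\gamma)n$ units. The total is $(1-\lambda\gamma)n$.

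**Corollary 1 (Exact risk).** In Theorem 2 let $m=1$, $r_n=o(n)$ and $\max_yp(y)\le n^{-4}$. Then
$$n\ \inf\ \max_{|s-s_n|\le r_n}R(s)\ \longrightarrow\ v_\varepsilon(1-\lambda\gamma),$$
where the infimum is over schemes and estimators. The limit is the same under strong, approximate and computational deniability.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, use Theorem 1 with a truly random coloring and $M=\lceil\log n\rceil$. Then $\kappa\le(nM)^2n^{-4}=o(1/n)$. ∎

### 5.3 Repeated queries

Running RGS with budget $\varepsilon/m$ protects $m$ responses per user, with asymptotic MSE $v_{\varepsilon/m}/n\sim m^2/(n\varepsilon^2)$ for large $m$. Theorem 2 forces only linear growth in $m$, and a sparse green list attains it.

Choose $\pi_0$ so that $(1-\pi_0)^m=\sigma(\varepsilon)$. Deal each user an independent hand $c\in\{0,1\}^m$ with
$$\Pr[c]=\pi_0^{|c|}(1-\pi_0)^{m-|c|}\cdot\begin{cases}e^{-\varepsilon},&c=0,\\ e^{\varepsilon},&c\ne0.\end{cases}\tag{3}$$
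These probabilities sum to $e^{-\varepsilon}\sigma(\varepsilon)+e^\varepsilon\sigma(-\varepsilon)=1$. Generate the responses with Algorithm 1 and estimate with (2).

**Theorem 3 (User-level privacy).** This scheme is strongly $\varepsilon$-deniable. If $M\pi_0(1-\pi_0)\ge1$, then for every corpus, including those with several responses per user,
$$\mathbb E(\hat\lambda-\lambda)^2\le\frac{m\,v_\varepsilon}{n}\cdot\frac{1-\lambda+\lambda e^\varepsilon}{(1-\tau)^2\,e^\varepsilon\ln(1+e^{-\varepsilon})}+\kappa.$$

The proof is in Appendix A.2. With high entropy and fixed $\varepsilon$ and $\lambda$, the optimal error therefore has order $m/n$. As $\lambda\to0$ and $M\to\infty$, our two bounds differ by the factor $1/(e^\varepsilon\ln(1+e^{-\varepsilon}))$. This is below $1.45$ for every $\varepsilon$, and below $1.07$ at $\varepsilon=2$.

A scheme that is deniable over unlimited queries is deniable over the first $m$, for every $m$. By Theorem 2, no such scheme has worst-case MSE $O(1/n)$.

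## 6 Discussion

Our lower bound applies whenever the provider acts before the corpus is chosen. If the auditor sends the corpus to the provider, the provider can return the count with Laplace noise and achieve MSE $2/(n\varepsilon)^2$ (Dwork et al., 2006). That approach spends privacy budget on each audit, whereas a provenance scheme spends it once.

The results are theoretical and have several limits. The lower bound is asymptotic at fixed $\varepsilon$ and $m$, and for $m>1$ we have not determined the exact constant. The upper bounds require high entropy and unedited text. RGD needs the deck size in advance, and Algorithm 1 draws more candidates than the rejection sampler for RGS. It would be useful to obtain the same accuracy with a few candidates per response.

## A Proofs

### A.1 Sampler proofs

#### A.1.1 Proof of Fact 1

(a) If $C\sim\mathrm{Ber}(\pi_0)$, then $U$ is uniform on $(0,1]$. The output is a uniformly chosen candidate, so it has distribution $p$.

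(b) Let $P$ be the green fraction of the candidates. The output is green exactly when $U\le P$. It is therefore red with probability $\mathbb E(\pi_0-P)_+/\pi_0$ when $C=1$, and green with probability $\mathbb E(P-\pi_0)_+/(1-\pi_0)$ when $C=0$. Since $\mathbb EP=\pi_0$, both numerators equal $\frac12\mathbb E|P-\pi_0|$. The formula follows with
$$\tau=\frac{\mathbb E|P-\pi_0|}{2\pi_0(1-\pi_0)},$$
and the bound follows from $\mathrm{Var}\,P=\pi_0(1-\pi_0)/M$. ∎

#### A.1.2 Proof of Proposition 1

By (1), the log-odds of $C_j=1$ given the other cards lie in $[\varepsilon-2\eta,\varepsilon]\subseteq[-\varepsilon,\varepsilon]$. The conditional probability $q'$ of $C_j=1$ thus lies in $[\pi_0,1-\pi_0]$, and
$$1\le\frac{q'}{\pi_0}\le e^\varepsilon,\qquad e^{-\varepsilon}\le\frac{1-q'}{1-\pi_0}\le1.$$
Replacing $C_j$ by an independent $\mathrm{Ber}(\pi_0)$ card therefore changes the probability of each deck by a factor within $e^{\pm\varepsilon}$. Fix the key and run Algorithm 1 on every card of both decks. This preserves the bound on the ratio. By Fact 1(a), the resulting laws are those of $(X_{-j},X_j)$ and $(X_{-j},Z)$. ∎

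### A.2 Estimation proofs

Compare the real experiment with an ideal one in which each occurrence of a text receives a fresh color. By Assumption 1, the two can be coupled so that the corpus has the same colors in both, except with probability $\kappa$. The squared error is at most $1$, so the MSEs differ by at most $\kappa$.

In the ideal experiment, the colors $H_i$ in the corpus are independent given the cards. By Fact 1(b), a response has $\mathbb EH_i=\pi_1$, and two responses have $\mathrm{Cov}(H_i,H_{i'})=(1-\tau)^2\mathrm{Cov}(C_i,C_{i'})$. The unclipped estimator is unbiased and clipping can only reduce its error. Hence
$$\mathbb E(\hat\lambda-\lambda)^2\le\frac{\mathrm{Var}\sum_iH_i}{n^2(\pi_1-\pi_0)^2}+\kappa,\tag{4}$$
with the variance taken in the ideal experiment.

#### A.2.1 Proof of Theorem 1

Implied constants depend only on $\varepsilon$. Put $\omega=\pi_0(1-\pi_0)$ and $\xi=N^{-1/3}+M^{-1/2}$.

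The law of $G=|C|$ is a binomial law with mode $G_0$, reweighted by $e^{-\eta|G-G_0|}$. Each step away from $G_0$ multiplies its mass by at most $e^{-\eta}$. So $\Pr[\pm(G-G_0)\ge x]\le e^{-\eta x}$ for $x\ge0$, and
$$\mathbb E(G-G_0)^2\le4/\eta^2=O(N^{2/3}).$$
Since $|G_0-N\sigma(\varepsilon-\eta)|\le1$, we get $q=\mathbb EG/N=\sigma(\varepsilon)+O(\xi)$, and then $\pi_1=\sigma(\varepsilon)+O(\xi)$. By exchangeability,
$$(N-1)\,\mathrm{Cov}(C_1,C_2)=\frac{\mathrm{Var}\,G}{N}-q(1-q)=-\omega+O(\xi).$$
Using $(s-1)/(N-1)=\gamma+O(1/N)$,
$$\begin{aligned}\mathrm{Var}\sum_iH_i&=(n-s)\omega+s\pi_1(1-\pi_1)+s(s-1)(1-\tau)^2\mathrm{Cov}(C_1,C_2)\\&=\omega(n-s\gamma)+O(n\xi).\end{aligned}$$
Finally, $\omega/(\sigma(\varepsilon)-\sigma(-\varepsilon))^2=v_\varepsilon$. Substituting into (4) proves the theorem. ∎

#### A.2.2 Proof of Theorem 3

The hands are independent, and each has a law within $e^{\pm\varepsilon}$ of $\mathrm{Ber}(\pi_0)^{\otimes m}$. Privacy follows from Fact 1(a), as in Proposition 1.

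By (3), a card has mean $q=e^\varepsilon\pi_0$. Two cards in one hand have covariance $e^\varepsilon\pi_0^2-e^{2\varepsilon}\pi_0^2<0$. Also $\pi_0\le\pi_1\le e^\varepsilon\pi_0$, so $\pi_1(1-\pi_1)\le e^\varepsilon\pi_0(1-\pi_0)$. Thus
$$\mathrm{Var}\sum_iH_i\le n\pi_0(1-\pi_0)(1-\lambda+\lambda e^\varepsilon),\qquad\pi_1-\pi_0=(1-\tau)(e^\varepsilon-1)\pi_0.$$
The result follows from (4) and
$$\frac{\pi_0}{1-\pi_0}=(1+e^{-\varepsilon})^{1/m}-1\ge\frac{\ln(1+e^{-\varepsilon})}{m}.\qquad∎$$

### A.3 Lower bound proofs

We write $\mu(f)$ for the mean of a function $f$ under a distribution $\mu$.

#### A.3.1 Lemma: A calibrated statistic is noisy

**Lemma 1.** For each $n$, let $(V,X)$ and $(V',Z)$ be $(\varepsilon,\delta_n)$-indistinguishable, where $\delta_n\to0$ and $Z\sim\mu$ is independent of $V'$. Let $f_V(x)$ be a real function of $(V,x)$, which may depend on $n$. Suppose that, for a constant $A$,
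$$\mathbb Ef_V(X)\to1,\qquad\mathbb E|\mu(f_V)|\to0,\qquad\mathbb Ef_V(X)^2\le A,\qquad\mathbb E\mu(f_V^2)\le A.$$
Then
$$\liminf\mathbb E(f_V(X)-1)^2\ge v_\varepsilon\qquad\text{and}\qquad\liminf\mathbb E\mu(f_V^2)\ge v_\varepsilon.$$

*Proof.* Put $\alpha=\cosh\varepsilon$ and $\beta=\sinh\varepsilon$, so that $\beta^2=\alpha^2-1$ and $v_\varepsilon=1/(2\alpha-2)$. Let
$$\ell(t)=e^\varepsilon t_+-e^{-\varepsilon}t_-=\alpha t+\beta|t|.$$
If $|T|\le B$, then indistinguishability applied to the tests $T_+/B$ and $T_-/B$ gives
$$\mathbb ET(V,X)\le\mathbb E\ell(T(V',Z))+2B\delta_n,\tag{5}$$
and the same inequality with the two pairs exchanged.

Fix $L>0$. Let $f^L$ be $f$ clipped to $[-L,L]$, and put $b_V=f^L_V-\mu(f_V^L)$. For every value of the view, $|b_V|\le2L$, $\mu(b_V)=0$ and $\mu(b_V^2)\le\mu(f_V^2)$. Since $|f-f^L|\le f^2/L$,
$$\mathbb E|b_V(X)-f_V(X)|\le2A/L+o(1).\tag{6}$$

*First test.* Take $T(V,x)=\frac12-b_V(x)$. Its mean under $(V',Z)$ is $\frac12$, so the exchanged form of (5) gives
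$$\tfrac12\le\alpha\big(\tfrac12-\mathbb Eb_V(X)\big)+\beta\,\mathbb E\big|b_V(X)-\tfrac12\big|+o(1).$$
Use (6), let $n\to\infty$, and then let $L\to\infty$. This gives
$$\liminf\mathbb E\big|f_V(X)-\tfrac12\big|\ge\frac{\alpha+1}{2\beta}=\sqrt{v_\varepsilon+\tfrac14}.$$
The first claim follows from Cauchy–Schwarz and $(f-1)^2=(f-\frac12)^2-f+\frac34$.

*Second test.* Put $\theta_V=(\alpha-1)\mu(b_V^2)$ and take $T(V,x)=b_V(x)-\theta_V$. Condition on $V'$ and write $\theta=\theta_{V'}$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E[\ell(T(V',Z))\mid V']&\le-\alpha\theta+\beta\sqrt{\mu(b_{V'}^2)+\theta^2}\\&=-\alpha\theta+\sqrt{(\alpha\theta+\tfrac12)^2-(\theta-\tfrac12)^2}\ \le\ \tfrac12.\end{aligned}$$
So (5) gives $\mathbb E\theta_V\ge\mathbb Eb_V(X)-\frac12-o(1)$. By (6),
$$(\alpha-1)\,\mathbb E\mu(f_V^2)\ge\tfrac12-2A/L-o(1).$$
Letting $n\to\infty$ and then $L\to\infty$ proves the second claim. ∎

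#### A.3.2 Proof of Theorem 2

Write $N=N_n$. Shrinking the window can only decrease the maximum, so assume $r_n=o(n)$, and put $w=r_n/2$. If the lower limit $\rho$ is infinite there is nothing to prove. Otherwise, pass to a subsequence on which $n\max_{|s-s_n|\le r_n}R(s)\to\rho$.

**Step 1: A corpus with independent parts.** For a multiset $D$ of at most $n$ texts, pad $D$ to size $n$ with independent draws from $p$. Compute $n\hat\lambda$ and clip it to $[s_n-r_n,s_n+r_n]$. Let $\phi(D)$ be the mean of the result over the padding and the estimator's coins. For larger $D$, put $\phi(D)=s_n$. The dependence of $\phi$ on $K$ is suppressed.

Let $(g,\nu)$ range over the box
$$\mathcal B=\Big[\frac{s_n}{N},\frac{s_n+w}{N}\Big]\times\big[n-s_n-3w,\ n-s_n-2w\big].$$
Independently of each other and of the scheme, draw $W_j\sim\mathrm{Ber}(g)$, uniform indices $t_j\in[m]$, and a multiset $\Pi$ of $\mathrm{Poisson}(\nu)$ many samples from $p$. Put
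$$D=\Pi+\sum_{j:W_j=1}\{X_{jt_j}\},\qquad\mathcal E=\phi(D)-|W|.$$

Let $Q$ be the larger of the absolute deviations of $|W|$ and $|D|$ from their means. Each is a sum of independent Bernoulli and Poisson variables with variance at most $n$, so $\mathbb EQ^4=O(n^2)$.

If $Q\le w$, then $|W|$ lies in the window and $|D|\le n$. Given $(W,t,|\Pi|)$, the padded corpus is then one of those in the definition of $R(|W|)$. Clipping and averaging do not increase the squared error, so the conditional mean of $\mathcal E^2$ is at most $n^2R(|W|)$.

If $Q>w$, then $|\mathcal E|\le3w+Q\le4Q^2/w$. This event contributes $O(n^2/w^2)=o(n)$ to $\mathbb E\mathcal E^2$. Therefore
$$\Delta^2:=\sup_{\mathcal B}\mathbb E\mathcal E^2\le(\rho+o(1))n,\qquad\Delta/w\to0.\tag{7}$$

**Step 2: The effect of one text.** Let $\mathbb E'$ denote expectation with $(K,X)$ held fixed. Let $D_{-j}$ be $D$ with $W_j$ set to $0$. For $y\in\mathcal Y$ and $x\in\mathcal Y^m$, define
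$$a_j^{g,\nu}(y)=\mathbb E'\big[\phi(D_{-j}+y)-\phi(D_{-j})\big],\qquad f_j^{g,\nu}(x)=\frac1m\sum_{t=1}^ma_j^{g,\nu}(x_t).$$
These functions depend on $(K,X)$ only through $V_j$, and they are defined for every value of $V_j$. By construction,
$$\mathbb E'[\mathcal E\mid W_j=1]-\mathbb E'[\mathcal E\mid W_j=0]=f_j^{g,\nu}(X_j)-1.\tag{8}$$

We need two elementary facts. First, the multiplicities $\Pi_y$ are independent $\mathrm{Poisson}(\nu p(y))$ variables. For bounded $F$, put $\nabla F(y)=\mathbb E[F(\Pi+y)-F(\Pi)]$. Shifting the Poisson mass function gives
$$\mathbb E[(\Pi_y-\nu p(y))F(\Pi)]=\nu p(y)\nabla F(y).$$
Bessel's inequality and differentiation of the mass function then give, respectively,
$$\mathrm{Var}\,F(\Pi)\ge\nu\,p\big((\nabla F)^2\big),\qquad\partial_\nu\mathbb EF(\Pi)=p(\nabla F).\tag{9}$$

Second, put $\zeta_j=(1-W_j)/(1-g)$. The Gram matrix of these variables is $\mathbf 1\mathbf 1^\top+\frac g{1-g}I$. Its largest eigenvalue is at most
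$$\bar N:=N+\max_{\mathcal B}\frac g{1-g}=(1+o(1))N,$$
where we used $\gamma<1$. So every square-integrable $u$ satisfies
$$\sum_j\big(\mathbb E'[\zeta_ju]\big)^2\le\bar N\,\mathbb E'u^2.\tag{10}$$

**Step 3: The error dominates the effects.** Decompose
$$\mathbb E'\mathcal E^2=\mathbb E'\big(\mathbb E'[\mathcal E\mid W,t]\big)^2+\mathbb E'\,\mathrm{Var}'(\mathcal E\mid W,t).$$
Apply Bessel's inequality to the first term, with the orthonormal variables $(W_j-g)/\sqrt{g(1-g)}$. By (8), that term is at least $g(1-g)\sum_j(f_j^{g,\nu}(X_j)-1)^2$.

For the second term, put $u(y)=\mathbb E'[\phi(D+y)-\phi(D)\mid W,t]$. By (9), the term is at least $\nu\,\mathbb E'p(u^2)$. We have $a_j^{g,\nu}(y)=\mathbb E'[\zeta_ju(y)]$, so applying (10) for each $y$ gives
$$\mathbb E'\mathcal E^2\ge g(1-g)\sum_j\big(f_j^{g,\nu}(X_j)-1\big)^2+\frac\nu{\bar N}\sum_jp\big((a_j^{g,\nu})^2\big).$$

Let $a_j$ and $f_j$ be the uniform averages of $a_j^{g,\nu}$ and $f_j^{g,\nu}$ over $\mathcal B$. Let $J$ be an independent uniform index in $[N]$. Uniformly on $\mathcal B$, we have $Ng(1-g)/n\to\lambda(1-\gamma)$ and $\nu/n\to1-\lambda$. Take expectations, average over $\mathcal B$, and use Jensen's inequality and (7):
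$$\rho+o(1)\ge\big(\lambda(1-\gamma)-o(1)\big)\,\mathbb E(f_J(X_J)-1)^2+\big(1-\lambda-o(1)\big)\,\mathbb E\,p(a_J^2).\tag{11}$$
In particular, both expectations on the right stay bounded.

**Step 4: The effects are calibrated.** Differentiating the product law of $W$ and using (8),
$$\partial_g\mathbb E\mathcal E=\sum_j\mathbb E\big[f_j^{g,\nu}(X_j)-1\big].$$
The range of $g$ has length $w/N$, and $|\mathbb E\mathcal E|\le\Delta$ on $\mathcal B$. Averaging over $\mathcal B$ gives
$$|\mathbb Ef_J(X_J)-1|\le2\Delta/w\to0.\tag{12}$$

Next put $\psi_j(g,\nu)=\mathbb E'[\zeta_j\mathcal E]=\mathbb E'\phi(D_{-j})-(N-1)g$. By (9), $\partial_\nu\psi_j=p(a_j^{g,\nu})$. So $p(a_j)$ is the average over $g$ of $(\psi_j(g,\nu_1)-\psi_j(g,\nu_0))/w$, where $\nu_0<\nu_1$ are the endpoints of the range of $\nu$. By (10), $\mathbb E\psi_J(g,\nu)^2\le(\bar N/N)\Delta^2$ on $\mathcal B$. Minkowski's inequality gives
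$$\mathbb E\,\big(p(a_J)\big)^2\le\frac{4\bar N\Delta^2}{Nw^2}\to0.\tag{13}$$

**Step 5: Deniability.** Averaging Definition 1 over $j$ shows that $((J,V_J),X_J)$ and $((J,V_J'),Z)$ are $(\varepsilon,\delta_n)$-indistinguishable, with $Z\sim\mu=p^{\otimes m}$. Independence of the coordinates under $\mu$ gives
$$\mu(f_J)=p(a_J),\qquad\mu(f_J^2)\le\frac1m\,p(a_J^2)+\big(p(a_J)\big)^2.$$
By (11), (12) and (13), the function $f_J$ satisfies the hypotheses of Lemma 1. The lemma and (13) give
$$\liminf\mathbb E(f_J(X_J)-1)^2\ge v_\varepsilon,\qquad\liminf\mathbb E\,p(a_J^2)\ge m\,v_\varepsilon.$$
Substituting into (11) yields $\rho\ge v_\varepsilon\big(\lambda(1-\gamma)+m(1-\lambda)\big)$.

**Step 6: The tests are efficient.** Deniability was used only in (5), for the two functions $T$ in Lemma 1. For every view and every $y$, the number $a_j(y)$ is the mean of a random variable bounded by $2r_n\le n$. That variable can be sampled from the view with $O(n+N)$ random draws and at most two calls to the estimator. If the sampled multiset has more than $n$ texts, $\phi$ is constant and the texts need not be drawn.

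Each $T$ is obtained from $a_j$ by a fixed number of clippings, averages over $\mu$, and arithmetic operations on bounded numbers. For fixed $L$, Monte Carlo estimation therefore produces, in $\mathrm{poly}(n,N)$ steps, a value $\hat T\in[-B,B]$ with $\mathbb E|\hat T-T|=O(1/n)$ on every input. Applying computational deniability to $\hat T_+/B$ and $\hat T_-/B$ gives (5) with an additional $O(1/n)$ term. This term vanishes before $L\to\infty$, so the conclusion is unchanged. ∎
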